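# Forward-backward Penalty Scheme without Existence of Solutions: Convergence to the Optimal Measure in Sparse Control of the Poisson Equation

Claude

*Autonomous unpublished manuscript*

**Abstract** Noun and Peypouquet prove that the forward-backward penalty scheme converges weakly without inf-compactness, provided a solution exists. We show that their leading example, the sparse control of the Poisson equation, has no solution for a generic target unless the zero control is optimal, and we study the scheme in this situation. We use the usual stepsize conditions and norm the states by the $L^2$ norm of their Laplacian. For every square-integrable target, the controls converge weakly-$*$ to the optimal Radon measure. Our main result is that the scheme also recovers the Lebesgue decomposition of this measure, if the dimension is at most eight and the Laplacian of the target is continuous on an open set of full measure. The controls then converge in measure to the absolutely continuous part, and strongly in $L^2_{\rm loc}$ on an open set carrying that part, even when their $L^2$ norms tend to infinity. For nondecreasing penalty parameters with bounded increments and targets in $H_0^1$, we obtain a rate whose exponent is independent of the dimension, and optimal from dimension two on. The results also hold for iterative soft thresholding.

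**Keywords** forward-backward algorithms · exterior penalization · sparse control · measure-valued solutions · strong convergence

**Mathematics Subject Classification** 49M37 · 65K10 · 90C25 · 35R35

## 1 Introduction

Attouch, Czarnecki and Peypouquet introduced in [1] a forward-backward algorithm with exterior penalization for constrained convex problems. In order to reach noncoercive applications, Noun and Peypouquet [2] removed the inf-compactness hypothesis from its analysis. They kept the hypothesis that a solution exists, as do later results on convergence of the iterates, such as [3, 4]. However, the lack of coercivity usually destroys existence as well. In the sparse control problem that motivates [2], the optimal control is in general a measure [5, 6], and the iterates then leave every bounded set. The purpose of this article is to describe what the algorithm computes for that problem.

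It is natural to expect the iterates to form a minimizing sequence, as they do for the proximal algorithm [7]. We verify this, and weak-$*$ convergence to the optimal measure follows. It gives little pointwise information, because minimizing sequences can oscillate or concentrate wherever that measure has a nonzero density. Our main result shows that the iterates do neither. In dimension $N\le 8$, for targets whose Laplacian is continuous outside a closed null set, they converge in measure to the density. They also converge strongly in $L^2_{\rm loc}$ on an open set that carries it. Nothing is assumed about the optimal control or its active set.

Strong convergence of thresholding algorithms is known for sequence spaces [8]. For pointwise constraints in $L^2$, the survey [9, Section 4.1] records only weak convergence in general, even when a solution exists. Here the usual Fejér inequality is also unavailable, since there is no solution to compare with. We replace it by a local inequality, obtained by showing that the region where the control is active is shielded from the singularities forming elsewhere.

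For optimization over measures with regular kernels, Chizat [10] obtains for the Euclidean proximal-gradient method the rates $n^{-q/(N+q)}$, with $q\in\{1,2,4\}$. These deteriorate as the dimension grows. For the Poisson equation with a target in $H_0^1$, we obtain $n^{-1/2}$ for that method in every dimension, and a corresponding rate for the penalty scheme.

Section 2 presents the problem, its relaxation and the algorithm. The results are stated and proved in Section 3. Section 4 discusses their limits.

## 2 General Setting

We recall the example of [2, Section 2.1.1], explain why it must be relaxed, and write the scheme explicitly.

### 2.1 The Constrained Minimization Problem

Let $\Omega\subset\mathbb R^N$ be open and bounded, with $\mathcal C^2$ boundary. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\Omega)$. The symbol $\|\cdot\|_1$ denotes the $L^1$ norm of a function or the total variation of a measure. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

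Set $Y=H^2(\Omega)\cap H^1_0(\Omega)$, let $A=-\Delta:Y\to L^2$, and let $K=A^{-1}$. We equip $\mathcal H=Y\times L^2$ with the norm $(\|Ay\|^2+\|\alpha\|^2)^{1/2}$. It is equivalent to the norm in [2], and all our statements refer to this choice. Given a target $y_0\in L^2$, consider

$$(\mathcal P)\qquad \text{Minimize }\Phi\text{ over }\operatorname{Argmin}\Psi,$$

where

$$\Phi(y,\alpha)=\|\alpha\|_1+\tfrac12\|y-y_0\|^2,\qquad \Psi(y,\alpha)=\tfrac12\|Ay-\alpha\|^2 .$$

The solution set $\mathcal S$ may be empty. Put $f(\alpha)=\Phi(K\alpha,\alpha)$ and $m=\inf f$.

The relaxation to measures and its dual description go back to [5]. We include the details needed in arbitrary dimension. For $y\in L^2$, define

$$V(y)=\sup\{\langle y,A\phi\rangle:\ \phi\in Y,\ |\phi|\le1\},\qquad F(y)=V(y)+\tfrac12\|y-y_0\|^2 .$$

Then $V(K\alpha)=\|\alpha\|_1$ and $F(K\alpha)=f(\alpha)$.

The heat semigroup $P_\sigma=e^{-\sigma A}$ maps $L^2$ into $Y\cap C_0(\Omega)$, commutes with $A$ and preserves the bound $|\phi|\le 1$. Hence $V(P_\sigma y)\le V(y)$, and the supremum defining $V$ may be restricted to $Y\cap C_0(\Omega)$. If $V(y)<\infty$, there is therefore a unique finite Radon measure $\mu_y$ on $\Omega$ such that

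$$\langle y,A\phi\rangle=\int\phi\,d\mu_y\quad\text{for all }\phi\in Y\cap C_0(\Omega),$$

and $\|\mu_y\|_1=V(y)$.

The function $F$ is strongly convex and lower-semicontinuous. Since $V$ is a support function, the unique minimizer $y^*$ of $F$ is characterized by

$$y_0-y^*=Ap^*,\qquad p^*\in Y,\quad |p^*|\le1,\qquad V(y^*)=\langle y^*,Ap^*\rangle. \tag{1}$$

Approximating $y^*$ by $P_\sigma y^*\in Y$ shows that $\min F=m$. Thus $\mathcal S\ne\emptyset$ if and only if $y^*\in Y$. Strong convexity gives

$$\tfrac12\|K\alpha-y^*\|^2\le f(\alpha)-m\qquad\text{for all }\alpha\in L^2. \tag{2}$$

We call $\mu=\mu_{y^*}$ the *optimal measure*, and write its Lebesgue decomposition as $\mu=\mu_a\,dx+\mu_s$. Since

$$\|\mu\|_1=\lim_{\sigma\to0}\int P_\sigma p^*\,d\mu\le\int p^*\mu_a\,dx+\|\mu_s\|_1,$$

we have

$$p^*=\operatorname{sign}\mu_a\quad\text{a.e. on }\{\mu_a\ne0\}. \tag{3}$$

#### 2.1.1 Targets without a Solution

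By (1), the zero control is optimal exactly when $y_0$ belongs to $Z=\{z\in L^2:|Kz|\le1\}$. *The targets outside $Z$ for which $\mathcal S\neq\emptyset$ form a meagre subset of $L^2$.*

To see this, let $\Sigma_k$ be the set of targets for which $y^*\in Y$ and $\|Ay^*\|\le k$. It is closed, because $y_0\mapsto y^*$ is nonexpansive. Let $y_0\in\Sigma_k\setminus Z$. By (3), we can choose sets $E_j\subset\{|p^*|=1\}$ with $0<|E_j|\to0$. Put

$$z_j=(2k+1)|E_j|^{-1/2}p^*\mathbf 1_{E_j}.$$

Then $z_j\rightharpoonup0$, so $Kz_j\to0$. By (1), the target $y_0+Kz_j$ has optimal state $y^*+Kz_j$, so it does not belong to $\Sigma_k$. Hence $\Sigma_k\setminus Z$ lies in the boundary of $\Sigma_k$, which is nowhere dense.

Nonexistence is not confined to irregular data. Lemma 3.4 below shows that $\mu_a=0$ if $y_0$ is harmonic on an open set of full measure. For instance, $\mathcal S=\emptyset$ for every sufficiently large constant target.

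#### 2.1.2 An Optimal Measure with Two Parts

Take a ball $B$ with $\overline B\subset\Omega$, and $\bar p\in C_c^\infty(\Omega)$ with $|\bar p|\le1$ and $\bar p=1$ on $\overline B$. Let $\bar\mu$ be Lebesgue measure on $B$ plus surface measure on $\partial B$, and let $\bar y\in H_0^1(\Omega)$ solve $-\Delta\bar y=\bar\mu$. By (1), $\bar\mu$ is optimal for $y_0=\bar y+A\bar p$. The Laplacian of this target is continuous outside $\partial B$.

One obtains a minimizing sequence by adding $(1+\sin kx_1)\mathbf 1_B$ to uniform thin layers approximating the surface measure. It does not converge in measure. The main result below is therefore a property of the algorithm that does not follow from convergence of the values.

### 2.2 The Forward-Backward-Penalty Scheme

Given positive sequences $(\lambda_n)$ and $(\beta_n)$, and any $(y^1,\alpha^1)\in\mathcal H$, the algorithm of [1, 2] is

$$(FBP)\qquad (y^{n+1},\alpha^{n+1})=(I+\lambda_n\partial\Phi)^{-1}\big((y^n,\alpha^n)-\lambda_n\beta_n\nabla\Psi(y^n,\alpha^n)\big).$$

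Write $\operatorname{Sign}=\partial\|\cdot\|_1$, and set

$$v^n=Ay^n,\qquad c^n=\tfrac12(v^n+\alpha^n),\qquad d^n=v^n-\alpha^n,\qquad t_n=\tfrac12\sum_{k<n}\lambda_k.$$

In the variables $(v,\alpha)$, the gradient of $\Psi$ is $(v-\alpha,\alpha-v)$, which is $2$-Lipschitz. The scheme becomes

$$\begin{aligned}
c^{n+1}&=c^n+\tfrac{\lambda_n}2\big(K(y_0-Kv^{n+1})-\xi^{n+1}\big),\\
d^{n+1}&=(1-2\lambda_n\beta_n)d^n+\lambda_n\big(K(y_0-Kv^{n+1})+\xi^{n+1}\big),
\end{aligned} \tag{4}$$

with $\xi^{n+1}\in\operatorname{Sign}(\alpha^{n+1})$. Two related methods will also appear.

#### 2.2.1 Iterative Soft Thresholding

The proximal-gradient method for $f$, with stepsize $0<\tau<2/\|K\|^2$, is

$$(IST)\qquad \alpha^{n+1}=(I+\tau\operatorname{Sign})^{-1}\big(\alpha^n+\tau K(y_0-K\alpha^n)\big).$$

#### 2.2.2 The Subgradient Flow

An *orbit* is a strong solution $a:[0,\infty)\to L^2$ of $\dot a\in-\partial f(a)$. Thus, for almost every $t$,

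$$\dot a=K(y_0-Ka)-\xi,\qquad \xi\in\operatorname{Sign}(a). \tag{5}$$

## 3 The Convergence Results and their Proofs

We use three of the hypotheses in [2], with their original labels.

$\mathbf H_2$: $(\lambda_n)\in\ell^2\setminus\ell^1$. In particular, $t_n\to\infty$.

$\mathbf H_3$: $0<\gamma\le\lambda_n\beta_n\le\Gamma<1$ for all large $n$. Here $1=2/L_\Psi$. After discarding finitely many terms, we may suppose this holds for all $n$.

$\mathbf H_5$: $\sup_n(\beta_{n+1}-\beta_n)<\infty$. This is needed only for the rates.

Our main result is contained in parts *ii)* and *iii)* of the following theorem.

**Theorem 3.1** *Let $y_0\in L^2$, let $(y^n,\alpha^n)$ satisfy (FBP), and assume $\mathbf H_2$ and $\mathbf H_3$.*

*i) We have $\Phi(y^n,\alpha^n)\to m$, $\Psi(y^n,\alpha^n)\to0$ and $\|y^n-y^*\|\to0$. Moreover, $\alpha^n\to\mu$ weakly-$*$ as measures, and $\|\alpha^n\|_1\to\|\mu\|_1$. If $\mathcal S=\emptyset$, then $\|\alpha^n\|\to\infty$.*

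*ii) Let $N\le8$, and suppose the distribution $g=-\Delta y_0$ is a continuous function on an open set $G\subset\Omega$. There is an open set $U\subset G$ such that $\mu=g\,dx$ on $U$, $\mu_a=0$ a.e. on $G\setminus U$, and*

$$\alpha^n\to\mu_a\quad\text{strongly in }L^2_{\rm loc}(U)\text{ and in measure on }G.$$

*iii) If the assumptions of ii) hold and $|\Omega\setminus G|=0$, then*

$$\lim_{n\to\infty}\|\alpha^n-\mu_a\|_1=\|\mu_s\|_1.$$

*In particular, $(\alpha^n)$ then converges in the norm of $L^1(\Omega)$ if and only if $\mu_s=0$.*

For the rates, recall that $D(A^{1/2})=H_0^1(\Omega)$.

**Theorem 3.2** *Assume $\mathbf H_2$, $\mathbf H_3$ and $\mathbf H_5$, with $(\beta_n)$ nondecreasing. Let $0<\theta\le\frac12$. If $y_0\in D(A^\theta)$, every sequence satisfying (FBP) obeys*

$$|\Phi(y^n,\alpha^n)-m|+\|y^n-y^*\|^2=O(t_n^{-\theta}).$$

*If also $\theta\ge1-N/4$, the exponent is optimal: for each $\theta'>\theta$, there is $y_0\in D(A^\theta)$ such that no such sequence satisfies $|\Phi(y^n,\alpha^n)-m|=O(t_n^{-\theta'})$.*

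We first collect standard facts about convex subgradient flows; see [11, Chapter III] and [12].

**Proposition 3.1** *Each point of $L^2$ is the initial value of a unique orbit $a$. Its speed is essentially nonincreasing and at most $|\Omega|^{1/2}+\|K(y_0-Ka(0))\|$. The values $f(a(t))$ decrease to $m$, and*

$$\int_0^\infty\|\dot a\|^2dt=f(a(0))-m.$$

*For every $z\in L^2$ and $\tau>0$,*

$$\|a(\tau)-z\|^2-\|a(0)-z\|^2\le2\tau\big(f(z)-f(a(\tau))\big). \tag{6}$$

In particular, $t\|\dot a(t)\|^2$ is bounded, $\|a(t)\|=o(\sqrt t)$, and $Ka(t)\to y^*$ by (2).

The next two lemmas reduce Theorem 3.1 to the study of orbits. They follow the idea of asymptotic equivalence between algorithms and flows, surveyed in [12].

**Lemma 3.1** *Suppose $c^+=c+\tau(K(y_0-Kv^+)-\xi)$, with $\tau>0$ and $\xi\in\operatorname{Sign}(\alpha^+)$. Put*

$$\varepsilon^+=\|c^+-\alpha^+\|^2+\tau\|K(v^+-\alpha^+)\|^2.$$

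*For every $z\in L^2$ and every orbit $a$,*

$$\|c^+-z\|^2+2\tau\big(f(\alpha^+)-f(z)\big)\le\|c-z\|^2+\varepsilon^+, \tag{7}$$

$$\|c^+-a(\tau)\|^2\le\|c-a(0)\|^2+\varepsilon^++\|a(\tau)-a(0)\|^2. \tag{8}$$

*Proof.* Use the subgradient inequality for $\|\cdot\|_1$ at $\alpha^+$, and expand the quadratic part of $f$ at $v^+$. For every $z^+$, this gives

$$2\langle c-c^+,\alpha^+-z^+\rangle\ge2\tau\big(f(\alpha^+)-f(z^+)\big)-\tau\|K(v^+-\alpha^+)\|^2.$$

With $h=(c-c^+)-(z-z^+)$, we also have

$$\|c-z\|^2-\|c^+-z^+\|^2=2\langle h,c^+-z^+\rangle+\|h\|^2\ge2\langle h,\alpha^+-z^+\rangle-\|c^+-\alpha^+\|^2.$$

Taking $z^+=z$ proves (7). For $z=a(0)$ and $z^+=a(\tau)$, inequality (6) at the point $\alpha^+$ reads

$$2\langle z-z^+,\alpha^+-z^+\rangle\le2\tau\big(f(\alpha^+)-f(z^+)\big)+\|z-z^+\|^2.$$

Combining the three inequalities proves (8). □

**Lemma 3.2** *Assume $\mathbf H_2$ and $\mathbf H_3$. Then $(y^n)$ is bounded in $L^2$ and $\sum_n\|d^n\|^2<\infty$. For every $\varepsilon>0$, there are an index $k$ and an orbit $a$ such that*

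$$\|\alpha^n-a(t_n-t_k)\|\le\varepsilon\qquad\text{for all }n\ge k.$$

*Proof.* Let $a$ start at $c^k$, and put $r_n=\|c^n-a(t_n-t_k)\|$. By (4), (8) and Proposition 3.1,

$$r_{n+1}^2\le r_n^2+C_0\|d^{n+1}\|^2+C_0(1+\|Kc^k\|^2)\lambda_n^2, \tag{9}$$

with $C_0$ independent of $k$.

First take $k=1$. Since $Ka$ is bounded, $\|y^n\|\le C(1+r_n+\|d^n\|)$. Choose $\kappa\in(0,1)$ with $|1-2\lambda_n\beta_n|\le\kappa$ for all $n$. The second equation in (4) gives

$$\|d^{n+1}\|^2\le\kappa\|d^n\|^2+C\lambda_n^2\big(1+r_{n+1}^2+\|d^{n+1}\|^2\big). \tag{10}$$

Fix $\Lambda\ge1$ with $(C_0+\Lambda)\kappa\le\Lambda$. The numbers $z_n=1+r_n^2+\Lambda\|d^n\|^2$ satisfy

$$z_{n+1}\le z_n+C\lambda_n^2z_{n+1}.$$

They are bounded by $\mathbf H_2$. Therefore $(y^n)$ and $(Kc^n)$ are bounded, and (10) implies $\sum_n\|d^n\|^2<\infty$.

Now let $k$ be arbitrary. Since $r_k=0$, summing (9) gives

$$\sup_{n\ge k}r_n^2\le C\sum_{j\ge k}\big(\|d^{j+1}\|^2+\lambda_j^2\big).$$

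The right-hand side tends to zero as $k\to\infty$, and $\alpha^n=c^n-d^n/2$. □

The local analysis uses the following Gårding inequality. Balls denoted by $B_r$ are concentric and have radius $r$.

**Lemma 3.3** *There are $c_0,C,\ell>0$, depending only on $N$, with the following property. For $0<r<R\le1$, there is $\chi\in C_c^\infty(B_R)$, with $0\le\chi\le1$ and $\chi=1$ on $B_r$, such that*

$$\int\Delta\phi\,\Delta(\chi\phi)\ge c_0\|\phi\|_{H^2(B_r)}^2-\frac{C}{(R-r)^\ell}\|\phi\|_{L^1(B_R)}^2$$

*for every $\phi\in H^2(B_R)$.*

*Proof.* Unmarked norms in this proof are those of $L^2(B_R)$. Fix $s>2$ such that $H^2(B_1)\subset L^s(B_1)$. Define $\eta\in(0,1)$ by $\frac12=\frac\eta s+1-\eta$, and fix an integer $k$ with $k\eta\le k-2$.

Put $\delta=R-r$. Take a cutoff $\zeta$ between $B_r$ and $B_R$ with $|\nabla\zeta|\le C\delta^{-1}$ and $|D^2\zeta|\le C\delta^{-2}$. Set $\chi=\zeta^{2k}$ and

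$$X=\|\Delta(\zeta^k\phi)\|,\quad X_1=\|\zeta^{k-1}\nabla\phi\|,\quad X_0=\|\zeta^{k-2}\phi\|,\quad E=\delta^{-1}X_1+\delta^{-2}X_0.$$

Leibniz's rule gives

$$\Delta(\zeta^k\phi)=\zeta^k\Delta\phi+e_1,\qquad \Delta(\chi\phi)=\zeta^k(\zeta^k\Delta\phi+e_2),$$

with $\|e_1\|+\|e_2\|\le CE$. Hence $\int\Delta\phi\,\Delta(\chi\phi)\ge\frac12X^2-CE^2$.

Integration by parts gives $X_1^2\le X_0(X+CE)$. It follows that $E^2\le C(\delta^{-2}X_0X+\delta^{-4}X_0^2)$, and so

$$\int\Delta\phi\,\Delta(\chi\phi)\ge\tfrac14X^2-C\delta^{-4}X_0^2.$$

Since $\zeta^k\phi$ has compact support in $B_1$, its $H^2$ norm is at most $CX$. Hölder's and Sobolev's inequalities yield

$$X_0\le\|\zeta^k\phi\|_{L^s}^{\eta}\|\phi\|_{L^1(B_R)}^{1-\eta}\le CX^\eta\|\phi\|_{L^1(B_R)}^{1-\eta}.$$

Young's inequality finishes the proof, with $\ell=4/(1-\eta)$. □

In Lemmas 3.4–3.6, $g=-\Delta y_0$ is continuous on the open set $G$. Let $U_\pm$ be the largest open subset of $\{x\in G:\pm g(x)>0\}$ on which $p^*=\pm1$ a.e., and put $U=U_+\cup U_-$. Changing the signs of $y_0$ and of the controls exchanges $U_+$ and $U_-$, so it suffices to treat the positive case.

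We first show that $U$ carries the density of $\mu$ in $G$. A related description of state-constraint multipliers is given in [13], under regularity assumptions on the contact set. Our argument combines a pointwise differentiation step in the spirit of Calderón and Zygmund [14] with a local energy argument of the kind used by Bernis [15].

**Lemma 3.4** *In every dimension, $\mu=g\,dx$ on $U$, and $\mu_a=0$ a.e. on $G\setminus U$.*

*Proof.* Put $w=1-p^*\ge0$. By (1),

$$\Delta^2w=\mu-g\,dx\qquad\text{in }G.$$

This proves the first assertion.

By (3) and Lebesgue differentiation, almost every $x_0\in G\cap\{\mu_a>0\}$ is a density point of $\{w=0\}$ and satisfies

$$|\mu-\mu_a(x_0)\,dx|(B_r(x_0))=o(r^N).$$

We show that every such point belongs to $U_+$. Define

$$\psi(x,r)=r^{-N-4}\int_{B_r(x)}w,\qquad w_r=r^{-4}w(x_0+r\,\cdot).$$

The fundamental solution of $\Delta^2$ belongs to $L^s_{\rm loc}$ for some $s>1$. Writing a function as a potential plus a biharmonic function gives the interior estimate

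$$\|\phi\|_{L^s(B_{1/2})}\le C\big(\|\phi\|_{L^1(B_1)}+|\Delta^2\phi|(B_1)\big).$$

As $r\to0$, the quantities $|\Delta^2w_r|(B_1)$ remain bounded, and $|\{w_r\ne0\}\cap B_1|\to0$. The interior estimate and Hölder's inequality therefore give

$$\psi(x_0,r/2)\le o(1)\big(\psi(x_0,r)+1\big).$$

Hence $\psi(x_0,2^{-j})\to0$. Along these radii, $w_r\to0$ in $L^1(B_1)$, while $\Delta^2w_r$ converges in distributions to the constant $\mu_a(x_0)-g(x_0)$. Thus $g(x_0)=\mu_a(x_0)>0$. By continuity, $g\ge g_0>0$ in a neighborhood $O\subset G$ of $x_0$.

For $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$, the function $p^*+\chi w$ is admissible in the definition of $V$. By (1), $\langle y^*,A(\chi w)\rangle\le0$. Since $y^*=y_0-\Delta w$, this means that

$$\int\Delta w\,\Delta(\chi w)+\int g\chi w\le0.$$

Rescale this inequality and apply Lemma 3.3 with radii $\frac12$ and $1$. We obtain a constant $C_1$ such that

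$$\psi(x,r/2)\le C_1\psi(x,r)^2\qquad\text{whenever }B_r(x)\subset O.$$

Choose $r$ with $B_r(x_0)\subset O$ and $2^{N+4}\psi(x_0,r)\le1/C_1$. For $x\in B_{r/2}(x_0)$, we have $\psi(x,r/2)\le1/C_1$. By induction, $\psi(x,2^{-j}r)\le1/C_1$ for all $j\ge1$. The averages of $w$ on these balls tend to zero. Hence $w=0$ a.e. on $B_{r/2}(x_0)$, and $x_0\in U_+$. □

We come to the central estimate. Fix an orbit $a$ and a ball with $\overline B_{4\rho}\subset U_+$ and $4\rho\le1$. With $\xi$ as in (5), set

$$u=a-g,\qquad q=K(y^*-Ka),\qquad \nu=1-\xi.$$

On this ball, $p^*=1$ and $g\ge g_0>0$. Also $\nu a=a-|a|\le0$. Consequently,

$$\dot u=q+\nu,\qquad \Delta^2q=-u,\qquad 0\le\nu\le2,\qquad \nu u\le-g_0\nu \quad\text{on }B_{4\rho}. \tag{11}$$

For $r\le4\rho$, put

$$M_r(t)=1+\int_{B_r}u(t)^2,\qquad W_r(t)=\int_{B_r}\nu(t).$$

The dissipation in the local energy inequality is linear in $W_r$, whereas the error due to localization is quadratic. This allows an iteration on shrinking balls.

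**Lemma 3.5** *In every dimension,*

$$\int_0^\infty\Big(W_{2\rho}(t)+\|q(t)\|_{H^2(B_{2\rho})}^2\Big)\,dt<\infty.$$

*Proof.* Let $0<r<R\le4\rho$, and take $\chi$ from Lemma 3.3. By (11),

$$\int\chi u\dot u\le-\int\Delta q\,\Delta(\chi q)-g_0W_r,\qquad \|q\|_{L^1(B_R)}\le C\|\dot a\|+W_R.$$

Therefore, for almost every $t$,

$$\frac12\frac d{dt}\int\chi u^2+c_0\Big(W_r+\|q\|_{H^2(B_r)}^2\Big)\le\frac C{(R-r)^\ell}\big(\|\dot a\|^2+W_R^2\big). \tag{12}$$

We draw two consequences, with $L=C_*(R-r)^{-\ell}$ and a fixed $C_*\ge1$. Integrating (12), and using $\int_0^\infty\|\dot a\|^2<\infty$ and $M_R\ge1$, gives

$$M_r(t)+\int_T^t\Big(W_r+\|q\|_{H^2(B_r)}^2\Big)\le L\Big(M_R(T)+\int_T^tW_R^2\Big) \tag{13}$$

for $0\le T\le t$. On the other hand, $|\int\chi u\dot u|\le M_R^{1/2}\|\dot a\|$ and $\|\dot a(t)\|\le Ct^{-1/2}$. Thus (12) also gives

$$W_r(t)\le L\Big(\sqrt{M_R(t)/t}+W_R(t)^2\Big)\qquad\text{for a.e. }t\ge1. \tag{14}$$

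Call $(R,T,\varepsilon)$ *good* if $T\ge1$, $0<\varepsilon<1$, and

$$M_R(t)\le\varepsilon^2t\quad\text{for all }t\ge T,\qquad W_R(t)\le\varepsilon\quad\text{for a.e. }t\ge T.$$

Proposition 3.1 gives $M_{4\rho}(t)=o(t)$ and $W_{4\rho}\le C(\|\dot a\|+\|q\|)\to0$. Hence, for each $\varepsilon_0\in(0,1)$, some triple $(4\rho,T_0,\varepsilon_0)$ is good.

Suppose $(R,T,\varepsilon)$ is good. Let $0<3\delta<R$ and $L=C_*\delta^{-\ell}$. By (13),

$$\int_T^tW_{R-\delta}\le L\varepsilon^2t.$$

Since $W_{R-\delta}\le\varepsilon$, a second application of (13) gives, for $t\ge T/\varepsilon$,

$$M_{R-2\delta}(t)\le L(\varepsilon^2T+L\varepsilon^3t)\le2L^2\varepsilon^3t.$$

Then (14) yields $W_{R-3\delta}(t)\le3L^2\varepsilon^{3/2}$ for almost every such $t$. Thus

$$\big(R-3\delta,\ T/\varepsilon,\ 3L^2\varepsilon^{3/2}\big)$$

is good, provided its last entry is less than one.

Apply this repeatedly, with

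$$\delta_j=(3C_*^2\varepsilon_j^{1/4})^{1/(2\ell)},\qquad \varepsilon_{j+1}=\varepsilon_j^{5/4},\qquad T_{j+1}=T_j/\varepsilon_j.$$

The choice of $\delta_j$ makes $3L^2=\varepsilon_j^{-1/4}$. For $\varepsilon_0$ small enough, $3\sum_j\delta_j\le\rho$, so every triple $(3\rho,T_j,\varepsilon_j)$ is good. The product $T_j\varepsilon_j^4$ is constant. For $T_j\le t\le T_{j+1}$, it follows that $t\varepsilon_j^5\le T_0\varepsilon_0^4$. Since $W_{3\rho}$ is bounded, we have proved

$$W_{3\rho}(t)\le Ct^{-1/5}\qquad\text{for a.e. }t\ge1. \tag{15}$$

Finally, suppose $R\le3\rho$ and $\int_1^tW_R=O(t^b)$. Summing over dyadic intervals and using (15), we find that $\int_1^tW_R^2$ is $O(t^{b-1/5})$ if $b>\frac15$, and bounded if $b<\frac15$. The left-hand side of (13), with $T=1$, satisfies the same bound for every $r<R$.

By (15), we may start with $R=3\rho$ and $b=\frac9{10}$. Five applications, each reducing the radius by $\rho/5$, prove the lemma. □

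**Lemma 3.6** *If $N\le8$, every orbit satisfies $a(t)\to g$ strongly in $L^2_{\rm loc}(U)$.*

*Proof.* Keep the preceding notation, and put $B=B_{2\rho}$ and $B'=B_{3\rho/2}$. Take $r=\rho$ and $R=3\rho/2$ in (12). Its right-hand side is integrable by Lemma 3.5, so $\int\chi u(t)^2$ has a limit. It suffices to show that $u(T)\to0$ in $L^2(B')$ along some sequence $T\to\infty$.

By Lemma 3.5, we can choose this sequence so that

$$T\|q(T)\|_{H^2(B)}^2\to0.$$

All limits below are taken along it. Let $J_h$ be convolution with a smooth, even, nonnegative mollifier of radius $h=T^{-1/4}$. For small $h$,

$$\|\phi-J_h\phi\|_{L^2(B')}\le Ch^2\|\phi\|_{H^2(B)},\qquad \|J_h\Delta^2\phi\|_{L^2(B')}\le Ch^{-2}\|\phi\|_{H^2(B)}.$$

Lemma 3.5 also implies $\int_0^T\|q\|_{H^2(B)}\,dt=o(\sqrt T)$. Since $u=-\Delta^2q$, we obtain

$$J_hu(T)\to0\quad\text{and}\quad e_T:=\int_0^T|q-J_hq|\,dt\to0\qquad\text{in }L^2(B'). \tag{16}$$

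We first exclude oscillation. By (11),

$$u(T)=J_hu(T)+(I-J_h)\int_0^Tq\,dt+(I-J_h)\Big(u(0)+\int_0^T\nu\,dt\Big).$$

The last parenthesis converges in $L^1(B)$ by Lemma 3.5. Together with (16), this proves that $u(T)\to0$ in $L^1(B')$.

It remains to exclude concentration. For almost every $x\in B$, the function $a(\cdot,x)$ is locally absolutely continuous. Its derivative is always at least $q$. It equals $q$ where $a>0$, and $q+2$ where $a<0$. Hence the negative part satisfies $\partial_ta^-\le(|q|-2)^+\le q^2$, and

$$a^-(t)\le b:=|a(0)|+\int_0^\infty q^2\,dt\qquad\text{for all }t.$$

Since $N\le8$, we have $H^2(B)\subset L^4(B)$. Thus $b\in L^2(B)$, by Lemma 3.5 and Minkowski's inequality.

For every $\sigma\in[0,T]$, we have

$$\int_\sigma^Tq\,dt\le a(T)-a(\sigma)\le a(T)+b\qquad\text{a.e. in }B.$$

Convolution preserves order, so

$$\int_\sigma^T(J_hq)(t,x)\,dt\le J_h(a(T)+b)(x)\qquad\text{for all }x\in B',\ \sigma\in[0,T]. \tag{17}$$

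We now argue as in Skorokhod's reflection formula. If $a(T,x)>0$, let $\sigma\ge0$ be the smallest number such that $a(\cdot,x)>0$ on $(\sigma,T]$. Either $\sigma=0$ or $a(\sigma,x)=0$. In both cases,

$$a(T,x)\le b(x)+\int_\sigma^Tq(t,x)\,dt.$$

Using (17), and the bound $a^-\le b$ at the remaining points, we conclude that

$$|a(T)|\le b+e_T+J_h(b+g)+J_hu(T)\qquad\text{a.e. in }B'.$$

The right-hand side converges in $L^2(B')$ by (16). Therefore the functions $|a(T)|^2$ are uniformly integrable on $B'$. Since $a(T)\to g$ in $L^1(B')$, Vitali's theorem gives convergence in $L^2(B')$. □

**Proof of Theorem 3.1.** By Lemma 3.2, $(K\alpha^n)$ is bounded. Hence $|f(\alpha^n)-f(z)|\le C\|\alpha^n-z\|$ whenever $\|\alpha^n-z\|\le1$. The same lemma and Proposition 3.1 now give $f(\alpha^n)\to m$.

By (2), $K\alpha^n\to y^*$. Consequently $\|\alpha^n\|_1\to V(y^*)=\|\mu\|_1$, and

$$\langle\alpha^n,\phi\rangle=\langle K\alpha^n,A\phi\rangle\to\int\phi\,d\mu\qquad\text{for }\phi\in C_c^\infty(\Omega).$$

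This proves weak-$*$ convergence. The assertions about $y^n$, $\Phi$ and $\Psi$ follow from $d^n\to0$. If $(\alpha^n)$ has a subsequence bounded in $L^2$, any weak cluster point minimizes $f$, so $\mathcal S\neq\emptyset$. This proves *i)*.

For *ii)*, the description of $\mu$ is Lemma 3.4. Lemmas 3.2 and 3.6 give $\alpha^n\to g$ in $L^2_{\rm loc}(U)$, and hence in measure on $U$. If $Q\subset\Omega$ is compact and $|\mu|(Q)=0$, then

$$\liminf_n\int_{\Omega\setminus Q}|\alpha^n|\ge|\mu|(\Omega\setminus Q)=\lim_n\|\alpha^n\|_1.$$

Thus $\int_Q|\alpha^n|\to0$. Such compact sets exhaust $\{\mu_a=0\}$ up to a Lebesgue null set. Therefore $\alpha^n\to0$ in measure on $G\setminus U$.

Finally, if $|\Omega\setminus G|=0$, the functions $|\alpha^n|-|\alpha^n-\mu_a|$ converge in measure to $|\mu_a|$ and are dominated by $|\mu_a|$. Hence

$$\|\alpha^n-\mu_a\|_1\to\|\mu\|_1-\|\mu_a\|_1=\|\mu_s\|_1.$$

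Any limit of $(\alpha^n)$ in $L^1$ must equal $\mu$, which completes the proof of *iii)*. □

**Proof of Theorem 3.2.** By (4) and Lemma 3.2, $\|d^{n+1}\|\le\kappa\|d^n\|+C/\beta_n$. The hypotheses imply $\beta_{n+1}/\beta_n\to1$, so $\|d^n\|=O(1/\beta_n)$. Monotonicity gives

$$\frac{t_n}{\beta_n}\le\sum_k\frac{\lambda_k}{\beta_k}\le\frac1\gamma\sum_k\lambda_k^2<\infty.$$

Put $E_n=(\Phi+\beta_n\Psi)(y^n,\alpha^n)$. Both $E_n$ and $\Phi(y^n,\alpha^n)$ differ from $f(\alpha^n)$ by $O(1/\beta_n)$, which is $O(1/t_n)$.

The descent inequality in the proof of [2, Lemma 3.2] does not use the existence of a solution. It implies

$$E_{n+1}-E_n+\frac{1-\Gamma}{\lambda_n}\|\alpha^{n+1}-\alpha^n\|^2\le\frac{\beta_{n+1}-\beta_n}2\|d^{n+1}\|^2\le C\Big(\frac1{\beta_n}-\frac1{\beta_{n+1}}\Big).$$

Therefore, for $k\le n$,

$$f(\alpha^n)+(1-\Gamma)\sum_{j=k}^{n-1}\frac{\|\alpha^{j+1}-\alpha^j\|^2}{\lambda_j}\le f(\alpha^k)+\frac C{\beta_k}. \tag{18}$$

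Summing (7) along the sequence and using (18), we obtain an estimate of Güler's type [7]:

$$f(\alpha^n)\le f(z)+\frac{\|z\|^2+C}{t_n}\qquad\text{for all }z\in L^2,\ n\ge2. \tag{19}$$

For $\sigma>0$, introduce the seminorm $[y]^2=\langle y,(I-P_\sigma)y\rangle$. Since $V(P_\sigma y^*)\le V(y^*)$ and $P_\sigma^2\le P_\sigma$,

$$0\le F(P_\sigma y^*)-m\le\langle y_0,(I-P_\sigma)y^*\rangle-\tfrac12\langle y^*,(I-P_\sigma^2)y^*\rangle\le[y_0][y^*]-\tfrac12[y^*]^2.$$

Thus $[y^*]\le2[y_0]$ and $F(P_\sigma y^*)-m\le\frac12[y_0]^2$. The spectral theorem gives

$$\|AP_\sigma y^*\|^2\le\sigma^{-2}[y^*]^2,\qquad [y_0]^2\le\sigma^{2\theta}\|A^\theta y_0\|^2.$$

Take $\sigma=t_n^{-1/2}$ and $z=AP_\sigma y^*$ in (19). We obtain $f(\alpha^n)-m=O(t_n^{-\theta})$. Together with (2), this proves the upper bound.

For optimality, we may assume $\theta'<1$ and $0\in\Omega$. Choose $b$ with

$$\tfrac N2+2-2\theta'<b<\tfrac N2+2-2\theta.$$

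The last number is at most $N$, because $\theta\ge1-N/4$. Take a small ball $B$ centered at $0$, and put $\bar\mu=|x|^{-b}\mathbf 1_B$. This function belongs to $L^s$ for some $s>1$ with $\frac1s<\frac12+\frac{2-2\theta}N$. By Sobolev embedding, it defines a bounded functional on $D(A^{1-\theta})\subset H^{2-2\theta}(\Omega)$. Hence there is $\bar y\in D(A^\theta)$ such that $\langle\bar y,A\phi\rangle=\int\bar\mu\phi$ for all $\phi\in Y$.

With $\bar p$ as in Section 2.1.2, set $y_0=\bar y+A\bar p\in D(A^\theta)$. By (1), $y^*=\bar y$ and $\mu=\bar\mu\,dx$.

Suppose the values converge at the rate $O(t_n^{-\theta'})$. By (18) and the Cauchy–Schwarz inequality,

$$\|\alpha^n-\alpha^k\|^2\le C(t_n-t_k)t_k^{-\theta'}\qquad\text{for }2\le k\le n.$$

Summing over dyadic time intervals gives $\|\alpha^n\|=O(t_n^{(1-\theta')/2})$. Fix a nonzero, nonnegative $\phi\in C_c^\infty(B)$, and let $\phi_h=\phi(\cdot/h)$ with $h=t_n^{-1/4}$. For large $n$, (2) yields

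$$c_0h^{N-b}\le\int\phi_h\,d\mu=\langle y^*-K\alpha^n,A\phi_h\rangle+\langle\alpha^n,\phi_h\rangle\le Ch^{N/2-2+2\theta'}.$$

As $h\to0$, this contradicts the choice of $b$. □

**Corollary 3.1** *Under the same assumptions on the dimension and the target, the conclusions of Theorems 3.1 and 3.2 hold for (IST) with $0<\tau<2/\|K\|^2$, where $y^n=K\alpha^n$ and $t_n=(n-1)\tau$.*

*Proof.* The usual descent inequality

$$f(\alpha^{n+1})+\Big(\frac1\tau-\frac{\|K\|^2}2\Big)\|\alpha^{n+1}-\alpha^n\|^2\le f(\alpha^n)$$

replaces (18). Lemma 3.1 applies with $c=v^+=\alpha^n$ and $c^+=\alpha^+=\alpha^{n+1}$, and its errors are summable. Thus (19) holds, and $f(\alpha^n)\to m$.

For the orbit starting at $\alpha^k$, Proposition 3.1 gives

$$\sum_{j\ge0}\|a((j+1)\tau)-a(j\tau)\|^2\le\tau\big(f(\alpha^k)-m\big).$$

The right-hand side tends to zero as $k\to\infty$. Summing (8) therefore gives the last assertion of Lemma 3.2. The remaining arguments are unchanged. □

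## 4 Concluding Remarks

When $\mathcal S$ is empty, the iterates have no weak cluster point in $\mathcal H$. Under the assumptions of Theorem 3.1 *iii)*, they nevertheless determine both parts of the optimal measure. Their limit in measure is $\mu_a$. The remainder $\alpha^n-\mu_a$ converges weakly-$*$ to $\mu_s$, with convergence of the total variations.

Three questions are not settled here. The first is whether convergence in measure to $\mu_a$ holds for every target in $L^2$. The density may then be carried by a set with empty interior, where Lemma 3.5 does not apply. The second is whether the restriction $N\le8$ is necessary; it enters only through the bound on the negative part in Lemma 3.6. The third is whether convergence is strong in all of $\mathcal H$ when a solution exists, since our estimates do not exclude concentration of the $L^2$ norm outside $U$.
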